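# Learning Interaction from Pairwise Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split each of $n$ independent triples $(X_1,X_2,Y)$ into its three pairs, and shuffle the three resulting datasets. Their expected counts do not depend on the interaction component of the joint distribution. We determine how much the datasets nevertheless reveal about it. For alphabet sizes $N_1,N_2,N_3$ and cell probabilities within constant factors of uniform, they are worth $\min\{n,m_n\}$ complete samples up to constants, where
$$m_n=N_1+N_2+N_3+\frac{N_1N_2N_3}{n}.$$
Near the uniform distribution, this formula is asymptotically exact whenever $1\ll m_n\ll n$, both for the Fisher information and for the local minimax risk. An explicit estimator attains it. With large alphabets, the interaction can therefore be learned from a single split dataset, and additional samples can make every estimator polynomially worse.

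## 1. Introduction

Multimodal data are often stored or released two variables at a time. To analyze learning from such data, Xu and Zheng (2024) decompose the dependence between inputs $(X_1,X_2)$ and a label $Y$ into two parts. The *bivariate component* is fixed by the three pairwise distributions, and the *interaction component* is the remainder. They also introduce a decomposition in data space,
$$(x_1,x_2,y)\mapsto(x_1,x_2),\ (x_1,y),\ (x_2,y),\tag{1}$$
which turns a dataset of triples into three unordered datasets of pairs. They interpret (1) as extracting the bivariate component, since datasets with equal pairwise empirical distributions have equal images.

However, the three datasets come from the same triples. Their sampling fluctuations are therefore dependent, in a way that involves the interaction. This leads to a statistical question: *for learning the interaction, how many complete samples is the output of (1) worth?*

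One cannot simply inspect the likelihood. It is a sum over three-way tables with prescribed two-way margins, and counting such tables is #P-complete in general (De Loera and Onn, 2004). Still, the answer has a simple form. This paper makes three contributions.

- We show that the Fisher information about every interaction direction, at the uniform distribution, is given by one effective sample size, and we determine its asymptotics. With three alphabets of size $N$, it rises to order $N^{3/2}$, falls as $N^3/n$, and levels off at $3N$.
- We show that the posterior distribution of a triple is close to the Kirkwood superposition of the three datasets. The main tool is a second moment identity on the symmetric group.
- We construct an estimator for the interaction and prove matching minimax lower bounds. The rates allow pairwise dependence and interaction of constant strength.

Section 2 fixes notation. Section 3 computes the Fisher information, and Section 4 treats estimation. Sections 5 and 6 discuss earlier work and open problems. The proofs are collected in Appendix A.

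## 2. Notations and Preliminaries

We write $X_3\triangleq Y$, and let $X_i$ take values in an alphabet $\mathcal X_i$ of size $N_i\ge2$. A *cell* is a point $t\in\mathcal X_1\times\mathcal X_2\times\mathcal X_3$, and $U$ is the uniform distribution on cells. Put
$$S\triangleq N_1+N_2+N_3,\qquad V\triangleq N_1N_2N_3,\qquad m_n\triangleq S+V/n.$$
The index $e$ ranges over the pairs $12,23,13$. We regard a pairwise marginal $P_e$ as a function of $t$. For a function $h$ on cells, let $|h|^2\triangleq\sum_th^2(t)$ and $\|h\|^2\triangleq|h|^2/V$. Constants $c,C>0$ may change from line to line and are absolute unless stated otherwise.

### 2.1 Dependence Decomposition

Let $\mathcal I$ be the space of functions that sum to zero along each coordinate. It has dimension $V_0\triangleq\prod_i(N_i-1)\ge V/8$. Its orthogonal complement consists of the sums of functions of two variables. We denote the orthogonal projection onto $\mathcal I$ by $\Pi$.

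Given $P$, let $\mathcal Q_{\mathsf B}$ be the set of distributions with the same pairwise marginals as $P$. Following Xu and Zheng (2024), each $Q\in\mathcal Q_{\mathsf B}$ has the dependence kernel
$$\mathfrak i^{(Q)}=\frac{Q}{P_{X_1,X_2}P_Y}-1=\pi_{\mathsf B}(\mathfrak i^{(Q)})+\pi_{\mathsf I}(\mathfrak i^{(Q)}).$$
Here $\pi_{\mathsf B}$ is the projection, in $L^2(P_{X_1,X_2}P_Y)$, onto functions of the form $a(x_1,y)+b(x_2,y)$. The bivariate component $\pi_{\mathsf B}(\mathfrak i^{(Q)})$ is the same for all $Q\in\mathcal Q_{\mathsf B}$. Hence, for any function $\gamma$,
$$\bigl\langle\pi_{\mathsf I}(\mathfrak i^{(Q)}),\gamma\bigr\rangle_{P_{X_1,X_2}P_Y}=\mathbb E_Q[\Pi\gamma]+\text{a term determined by the pairwise marginals}.\tag{2}$$
For features $f,g$ and $\gamma=f\otimes g$, this is the only term of the H-score for the interaction that the pairwise marginals do not determine. We therefore study the estimation of $\mathbb E_Q[h]$ for $h\in\mathcal I$.

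### 2.2 Pairwise Datasets

Let $T_1,\dots,T_n$ be i.i.d. triples. Let $M_e(t)$ count the samples that agree with $t$ on the pair $e$, and let $M_i(t)$ count those that agree with $t$ in coordinate $i$. The output of (1) is the triple of tables $M\triangleq(M_{12},M_{23},M_{13})$.

For $h\in\mathcal I$, the distributions $Q+uUh$ have the same pairwise marginals for all $u$. We write $J_n(h;Q)$ for the Fisher information of $M$ about $u$ at $u=0$. At $Q=U$, the complete samples carry information $n\|h\|^2$.

## 3. Fisher Information of Pairwise Datasets

In this section the samples are drawn from $U$, and $\rho(t)\triangleq\mathbb P\{T_n=t\mid M\}$ is the posterior distribution of one sample.

### 3.1 Effective Sample Size

By symmetry, all interaction directions lose the same fraction of their information (Appendix A.1).

**Proposition 1.** *For all $h\in\mathcal I$ we have $J_n(h;U)=\nu_n\|h\|^2$, where*
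$$\nu_n\triangleq n^2\,\frac V{V_0}\,\mathbb E|\Pi\rho|^2\le n.$$
*Moreover, $\nu_n/n^2$ is nonincreasing in $n$.*

We call $\nu_n$ the *effective sample size*. Our main result, proved in Appendix A.5, determines it.

**Theorem 2.** *For all $n,N_1,N_2,N_3$,*
$$c\min\{n,m_n\}\le\nu_n\le C\min\{n,m_n\}.$$
*Along any sequence of parameters with $m_n\to\infty$ and $m_n/n\to0$,*
$$\nu_n=(1+o(1))\Bigl(N_1+N_2+N_3+\frac{N_1N_2N_3}n\Bigr).$$

For $N_1=N_2=N_3=N\to\infty$, there are three regimes.

| Sample size | Effective sample size |
|---|---|
| $n=O(N^{3/2})$ | $\Theta(n)$ |
| $N^{3/2}\ll n\ll N^2$ | $(1+o(1))\,N^3/n$ |
| $n\gg N^2$ | $(1+o(1))\,3N$ |

Increasing $n$ from $N^{3/2}$ to $N^2$ thus reduces the information by a factor of order $\sqrt N$. A learner cannot avoid this by discarding samples, because it does not know which three pairs belong together.

### 3.2 Posterior Distribution of a Sample

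To prove Theorem 2, we compare $\rho$ with the superposition approximation of Kirkwood (1935),
$$\kappa\triangleq\frac{M_{12}M_{23}M_{13}}{M_1M_2M_3},$$
where $\kappa=0$ if the denominator vanishes. Put $\epsilon\triangleq m_n/n$ and $\omega\triangleq\max\{\epsilon,1/m_n\}$. The next three lemmas hold whenever $\epsilon\le\epsilon_0$, for a small absolute constant $\epsilon_0\le1/8$. Their proofs are in Appendices A.2–A.4.

The first lemma bounds the dependence among the three tables given the one-way counts. With $H$ denoting entropy, this dependence is
$$D_n\triangleq\sum_eH(M_e)-\sum_iH(M_i)-H(M).$$

**Lemma 3.** $0\le D_n\le5V/n$.

The second relates the increments of $D_n$ to the divergence
$$\Delta_n\triangleq\mathbb E\sum_t\varphi(\rho(t),\kappa(t)),\qquad\varphi(x,y)\triangleq x\log(x/y)-x+y\ge0.$$
It also shows where the expression $m_n$ comes from.

**Lemma 4.** *We have $\Delta_n\le D_{n-1}-D_n+V/(n-1)^2$, and*
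$$\tilde m_n\triangleq n^2\,\frac V{V_0}\,\mathbb E\sum_t(\Pi\rho)(t)\,\kappa(t)=(1+O(\omega))\,m_n.$$

The third converts this divergence into squared error.

**Lemma 5.** *If $\Delta_n\le\Gamma V/n^2$ for some $\Gamma\ge1$, then*
$$n^2\,\mathbb E|\rho-\kappa|^2\le\frac{C\,\Gamma\,m_n}{\log\log(1/\omega)}.$$

**Remark.** Theorem 2 also measures how many triples can be reconstructed. The expected inner product of the true three-way table with an independent posterior draw is $n^2\mathbb E|\rho|^2$. Sample sums of functions in $\mathcal I^\perp$ are determined by $M$, so this equals
$$\frac{n^2+n(V-V_0-1)+\nu_nV_0}{V}.$$
For equal alphabets and $N^{3/2}\ll n\ll N^2$, it is $(1+o(1))N^3/n$.

## 4. Learning the Interaction Component

We now let the samples come from a general $Q\in\mathcal Q_{\mathsf B}$.

### 4.1 Estimator Design

We center the tables in either of two ways.

- If the pairwise marginals are known, set $\tilde M_e\triangleq M_e-nP_e$.
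- Otherwise, set $\tilde M_e\triangleq M_e-M_e'$, where $M'_e$ counts $n$ reference pairs drawn from $P_e$. The three reference samples are independent of each other and of the triples.

The reference samples alone say nothing about the interaction, since their law is constant on $\mathcal Q_{\mathsf B}$. Define
$$W_i\triangleq\frac1n\sum_th(t)\prod_{e\ni i}\tilde M_e(t)\quad(i=1,2,3),\qquad W_0\triangleq\frac1n\sum_th(t)\prod_e\tilde M_e(t),$$
$$\hat\theta(h)\triangleq\frac1{m_n}\Bigl(N_1W_1+N_2W_2+N_3W_3+\frac VnW_0\Bigr).\tag{3}$$
Each term of $m_n$ is the weight of one statistic. The following result is proved in Appendix A.6.

**Theorem 6.** *Let $h\in\mathcal I$.*

*(a) If $Q\le\beta U$, then with either centering,*
$$\mathbb E\bigl(\hat\theta(h)-\mathbb E_Q[h]\bigr)^2\le C_\beta\|h\|^2\Bigl(\frac1n+\frac1{m_n}\Bigr).$$

*(b) Suppose $Q$ has uniform pairwise marginals and $|Q/U-1|\le\eta\le1$ in every cell. If $m_n\to\infty$ and $m_n/n\to0$, then with the first centering the error is at most $(1+\eta^2+o(1))\|h\|^2/m_n$.*

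**Example.** Let $X_1,X_2$ be independent and uniform on $N$ symbols, and let $a,b$ be given balanced sign functions. Let $Y=a(X_1)b(X_2)$ with probability $(1+\theta)/2$, and $Y=-a(X_1)b(X_2)$ otherwise. Every pair of variables is independent, whatever the value of $\theta$. Yet (3) estimates $\theta$ from one split dataset with mean squared error $O(1/n+1/N)$.

### 4.2 Optimality

Let $\mathcal R_n(h;P,\eta)$ be the minimax mean squared error for estimating $\mathbb E_Q[h]$ from $M$, over all $Q\in\mathcal Q_{\mathsf B}$ with $|Q/P-1|\le\eta$ in every cell. The estimator may depend on $P$, so reference samples do not lower this risk. Appendix A.7 proves that (3) is optimal.

**Theorem 7.** *Let $h\in\mathcal I$ with $\|h\|=1$.*

*(a) Suppose $U/\beta\le P\le\beta U$ and $\|h\|_\infty^2\le\min\{n,m_n\}$. Then*
$$\frac{c_\beta}{\min\{n,m_n\}}\le\mathcal R_n(h;P,1/2)\le\frac{C_\beta}{\min\{n,m_n\}}.$$

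*(b) Suppose $m_n\to\infty$, $m_n/n\to0$, $\eta\to0$, and $\|h\|_\infty^2=o(\eta^2m_n)$. Then*
$$\mathcal R_n(h;U,\eta)=\frac{1+o(1)}{m_n}.$$

In particular, the loss caused by additional samples affects every estimator, and it persists under dependence of constant strength.

## 5. Related Works

**Information in Marginal Tables.** How much the margins of a $2\times2$ table reveal about its odds ratio is a classical question (Plackett, 1977; Schervish et al., 2025). The closest work we know is the preprint *Causal Discovery from Batched Marginal Tables* (arXiv:2612.47709). Starting from an example with three binary variables, it shows that tables from a common batch expose an interaction through covariances or third-order statistics. It also proves lower bounds for estimation from such batches. The qualitative mechanism behind (3) is therefore not new. To our knowledge, the law $m_n$ for growing alphabets, its sharp constant, and the polynomial decline in $n$ have not been obtained before.

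**Broken Samples.** The two-variable analogue of (1) is the broken sample problem of DeGroot, Feder and Goel (1971). Bai and Hsing (2005) and Jiao, Wu and Xu (2025) characterize detection in that model through the singular values of the dependence kernel. The statistics $W_1,W_2,W_3$ resemble the spectral statistics of the latter paper, summed over the values of the shared variable. The term $V/n$ arises because the three pairs form a cycle, and it has no counterpart there.

**Projections of Random Hypergraphs.** Bresler, Guo, Polyanskiy and Yao (2025) study recovery of a random hypergraph from its weighted projection. For triples on $N$ vertices, they locate the threshold at $N^{3/2}$ hyperedges, in the exponent, and show that the posterior overlap is $o(n)$ above it. In our tripartite model, the remark in Section 3.2 gives the leading term of this overlap. The statistic $W_0$ is a weighted form of the signed triangle count of Bubeck et al. (2016). Lemma 3 is analogous to the Poisson approximation of intersection matrices by Brennan, Bresler and Nagaraj (2020), but we need it when the divergence is large.

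**Proof Techniques.** We use the description of contingency tables as double cosets (see Diaconis and Simper, 2022), and moments of Kerov's transition measure (see Biane, 1998). Controlling a posterior by summing entropy increments follows the area theorem of coding theory (Méasson et al., 2009).

## 6. Conclusions and Discussion

The projection $\pi_{\mathsf B}$ removes the interaction completely, while the data decomposition (1) leaves the equivalent of $\Theta(\min\{n,m_n\})$ complete samples. A learner can use this information through (2) and (3). A curator who releases exact pairwise tables should not assume that they conceal three-way patterns.

Several questions remain open. When $m_n/n$ does not tend to zero, we determine $\nu_n$ only up to constants. Our minimax rates assume cell probabilities comparable to uniform, and the estimator needs the pairwise marginals or reference samples. The guarantees concern a fixed $h$, so training neural features on (3) would require uniform versions. Finally, with four or more variables the pairs no longer form a single cycle, and the identity behind Lemma 3 needs a replacement.

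## Appendix A. Proofs

We write $m=m_n$ when $n$ is fixed. We will use the standard bound
$$\mathbb E\bigl[(1+\mathrm{Bin}(n-1,q))^{-r}\bigr]\le r!/(qn)^r,\qquad r=1,2,\dots\tag{4}$$

### A.1 Proof of Proposition 1

The score of $M$ is $\mathbb E[\sum_sh(T_s)\mid M]=n\sum_t\rho(t)h(t)$. Hence
$$J_n(h;U)=n^2\,\mathbb E\Bigl(\sum_t\rho(t)h(t)\Bigr)^2\le n\|h\|^2.$$
This quadratic form is invariant under permutations of the three alphabets. The space $\mathcal I$ is the outer tensor product of the three standard representations, so it is irreducible. The form is therefore a multiple of $\|h\|^2$, and taking its trace gives the formula for $\nu_n$.

For $\|h\|=1$, we have $\nu_n/n^2=\mathbb E(\mathbb E[h(T_1)\mid M])^2$. A further sample adds independent noise to $M$, which cannot increase this quantity. ∎

### A.2 Proof of Lemma 3

For a partition $\lambda$, let $R_\lambda$ be the corresponding real orthogonal irreducible representation of the symmetric group, of dimension $d_\lambda$. Let $K_{\lambda,\alpha}$ count the semistandard tableaux of shape $\lambda$ and weight $\alpha$. Let $s_\lambda(N)$ count those with entries at most $N$. We use three standard facts (Sagan, 2001; Stanley, 1999).

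- The vectors of $R_\lambda$ fixed by a Young subgroup of type $\alpha$ form a space of dimension $K_{\lambda,\alpha}$.
- $d_\lambda$ is the sum of the dimensions of the shapes obtained by removing one box.
- For $\lambda\vdash r$, $s_\lambda(N)=\frac{d_\lambda}{r!}\prod_{\square\in\lambda}(N+c_\square)$, where $c_\square$ is the column index minus the row index.

**Step 1: a second moment identity.** Condition on the one-way counts $\alpha_1,\alpha_2,\alpha_3$. The three coordinate sequences are independent, so
$$H(M_{ij}\mid M_1,M_2,M_3)=H(M_{ij})-H(M_i)-H(M_j).$$
Thus $D_n$ is the expected Kullback–Leibler divergence of the conditional law of $M$ from the product of the three conditional table laws. In particular, $D_n\ge0$.

Fix a list with counts $\alpha_i$, and let $\mathcal H_i\subset\mathfrak S_n$ be its stabilizer. The $i$-th coordinate sequence is this list composed with a uniform permutation $g_i$, and the $g_i$ are independent. The table of coordinates $i,j$ corresponds bijectively to the double coset $\mathcal H_i\sigma_{ij}\mathcal H_j$, where $\sigma_{ij}=g_ig_j^{-1}$.

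Under the true law, $(\sigma_{12},\sigma_{23},\sigma_{31})$ is uniform subject to $\sigma_{12}\sigma_{23}\sigma_{31}=\mathrm{id}$. The product law is obtained by making these permutations independent and uniform. Averaging the identity $n!\,\mathbf 1\{g=\mathrm{id}\}=\sum_\lambda d_\lambda\operatorname{tr}R_\lambda(g)$ over the double cosets gives the likelihood ratio
$$\mathcal L=\sum_{\lambda\vdash n}d_\lambda\operatorname{tr}\bigl(E_1R_\lambda(\sigma_{12})E_2R_\lambda(\sigma_{23})E_3R_\lambda(\sigma_{31})\bigr),$$
where $E_i$ projects onto the vectors fixed by $\mathcal H_i$.

Expand each trace in orthonormal bases of the ranges of the $E_i$. It becomes a sum of $\prod_iK_{\lambda,\alpha_i}$ products of three matrix coefficients. By Schur orthogonality, all these products are orthogonal under the product law, and each has second moment $d_\lambda^{-3}$. Therefore
$$\mathbb E_{\mathrm{prod}}\mathcal L^2=\sum_{\lambda\vdash n}\frac{K_{\lambda,\alpha_1}K_{\lambda,\alpha_2}K_{\lambda,\alpha_3}}{d_\lambda}.\tag{5}$$
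The conditional divergence is at most the logarithm of (5). We bound (5) uniformly in the $\alpha_i$.

**Step 2: a recursion.** Put $\phi(x)=\prod_i(N_i+x)$. For $\lambda\vdash r$, define
$$w(\lambda)=\frac{\prod_is_\lambda(N_i)}{d_\lambda}=\frac{d_\lambda^2}{r!^3}\prod_{\square\in\lambda}\phi(c_\square)\ge0,\qquad Z_r(L)=\sum_{\lambda\vdash r,\ \lambda_1\le L}w(\lambda).$$
Add a box to $\lambda$ to obtain $\lambda^+$ with probability $d_{\lambda^+}/((r+1)d_\lambda)$, and let $x$ be the content $c_\square$ of the new box. Then $\mathbb Ex^j$ is the normalized character of $\lambda$ evaluated on the terms of $\bigl(\sum_{i\le r}(i\ \,r{+}1)\bigr)^j$ that fix $r+1$ (Biane, 1998).

For $j=1,2,3$, those terms sum to $0$, to $r\cdot\mathrm{id}$, and to twice the sum of all transpositions in $\mathfrak S_r$. The sum of all transpositions acts as $\sum_{\square\in\lambda}c_\square$. Hence
$$\mathbb E\phi(x)=V+Sr+2\sum_{\square\in\lambda}c_\square\le V+Sr+r\lambda_1.$$
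In $Z_{r+1}(L)$, expand one factor $d_{\lambda^+}$ by removing a box, and keep only the restriction $\lambda_1\le L$ on the smaller shape. All terms are nonnegative, so
$$Z_{r+1}(L)\le\frac{V+Sr+r\min\{r,L\}}{(r+1)^2}\,Z_r(L),\qquad Z_0(L)=1.\tag{6}$$

**Step 3: long first rows.** Let $\lambda=(n-k,\tau)$ with $\tau\vdash k\le n/4$. A tableau of given weight is determined by its rows below the first, so $K_{\lambda,\alpha_i}\le s_\tau(N_i)$. Counting the standard tableaux whose first row begins with $1,\dots,k$ gives
$$d_\lambda\ge\binom{n-k}kd_\tau\ge\frac{(n/2)^k}{k!}\,d_\tau.$$
By (6) and $S\le n/8$, these shapes contribute to (5) at most
$$\sum_{k\le n/4}\frac1{k!}\prod_{r=0}^{k-1}\frac{V+Sr+r^2}{n/2}\le\sum_{k\ge0}\frac1{k!}\prod_{r=0}^{k-1}\Bigl(\frac{2V}n+\frac{3r}4\Bigr)=4^{8V/(3n)}\le\exp(4V/n).$$

**Step 4: the other shapes.** These have $\lambda_1\le L\triangleq3n/4$, and $K_{\lambda,\alpha_i}\le s_\lambda(N_i)$. Put $a=2\sqrt V+S\le3\sqrt\epsilon\,n$. Since $\min\{r,L\}\ge3r/4$ for $r\le n$, their contribution is at most
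$$Z_n(L)\le\prod_{r=1}^n\frac{\min\{r,L\}}r\Bigl(1+\frac ar\Bigr)^2\le\Bigl(\frac67\Bigr)^{n/8}\exp\Bigl(2n\int_0^1\log\Bigl(1+\frac{3\sqrt\epsilon}y\Bigr)dy\Bigr).$$
The integral tends to zero with $\epsilon$, and $n\ge6/\epsilon_0$. For small $\epsilon_0$, the bound is therefore at most $\exp(-cn)\le V/n$. Thus $D_n\le\log(\exp(4V/n)+V/n)\le5V/n$. ∎

### A.3 Proof of Lemma 4

Each of $M,M_e,M_i$ is a sum of $n$ i.i.d. terms. Its entropy increment from $n-1$ to $n$ therefore equals its mutual information with $T_n$. By exchangeability, these increments are
$$\mathbb E\log\bigl(V\rho(T_n)\bigr),\qquad\mathbb E\log\frac{N_iN_jM_{ij}(T_n)}n,\qquad\mathbb E\log\frac{N_iM_i(T_n)}n.$$
Consequently,
$$D_{n-1}-D_n=\mathbb E\log\frac{\rho(T_n)}{\kappa(T_n)}=\Delta_n+1-\mathbb E\sum_t\kappa(t).\tag{7}$$

Let $F_{i,x}$ be the orthogonal projection of $\mathbb R^n$ onto the span of the indicator of $\{s:T_{s,i}=x\}$, and let $F_i=\sum_xF_{i,x}$. These families are independent for different $i$, and
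$$\kappa(t)=\operatorname{tr}(F_{1,t_1}F_{2,t_2}F_{3,t_3}).$$
Put $q_i=1-1/N_i$. The matrix $\mathbb EF_i$ commutes with permutations, fixes $\mathbf 1$, and has trace $N_i(1-q_i^n)$. On $\mathbf 1^\perp$ it is therefore the scalar
$$b_i=\frac{N_i(1-q_i^n)-1}{n-1}.$$
Hence $\mathbb E\sum_t\kappa(t)=1+(n-1)b_1b_2b_3\le1+V/(n-1)^2$. Together with (7), this proves the first claim.

For the second claim, independence gives
$$\mathbb E\sum_t(\Pi\rho)(t)\kappa(t)=\mathbb E(\Pi\kappa)(T_n)=\operatorname{tr}(G_1G_2G_3),\qquad G_i\triangleq\mathbb E\bigl[F_{i,T_{n,i}}-F_i/N_i\bigr].$$
Let $\mathbf v$ be the $n$-th coordinate vector. Using $F_{i,T_{n,i}}\mathbf v=F_i\mathbf v$, we find
$$G_i\mathbf 1=q_i\mathbf v,\qquad G_i\mathbf v=q_i\Bigl(\frac{1-b_i}n\mathbf 1+b_i\mathbf v\Bigr),\qquad\operatorname{tr}G_i=q_i^n.$$
The symmetric matrix $G_i$ commutes with the permutations fixing $n$. On $\{\mathbf 1,\mathbf v\}^\perp$ it is therefore a scalar, namely $q_i(q_i^{n-1}-b_i)/(n-2)=O(N_i/n^2)$. Multiplying the three $2\times2$ blocks and using $q_1q_2q_3=V_0/V$, we obtain
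$$\tilde m_n=n\sum_ib_i-n\sum_{i<j}b_ib_j+n^2b_1b_2b_3+O(V/n^3).$$
Since $q_i^n\le N_i/n\le\epsilon$, we have $nb_i=(N_i-1)(1+O(\epsilon))$. Thus $\tilde m_n=(S-3+V_0/n)(1+O(\epsilon))$. Finally, $0\le(V-V_0)/n\le S^2/n\le\epsilon m$. ∎

### A.4 Proof of Lemma 5

Assume $N_1\ge N_2\ge N_3$. Put $\mu_{ij}=n/(N_iN_j)$, whose smallest value is $\mu\triangleq\mu_{12}$, and put $\bar\kappa=Vn^{-3}\prod_e(1+\mu_e)$. We need four elementary bounds:
$$\frac Vn(1+\mu)\le m,\qquad\frac1\epsilon\le\frac{1+\mu}\omega,\qquad V\bar\kappa\le3\omega m,\qquad n^2\bar\kappa\le\frac{5m}{\epsilon^2}.\tag{8}$$
The first holds because $V\mu/n=N_3$. The second is clear if $\omega=\epsilon$, and otherwise follows from $n/m\le\mu N_2\le\mu m$. The last two follow from $m\le2V$ and the expansions
$$V\bar\kappa=1+\frac{\sum_{i<j}N_iN_j}n+\frac{mV}{n^2},\qquad n^2\bar\kappa=m+\sum_i\frac n{N_i}+\frac{n^2}V.$$

Let $A=10\,\omega^{-1/8}$. Call a cell $t$ *typical* if $M_e(t)\le A(1+\mu_e)$ for all $e$ and $M_i(t)\ge n/(2N_i)$ for all $i$. We split $n^2\mathbb E\sum_t(\rho-\kappa)^2$ into three parts.

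**Typical cells with $\rho\le A\kappa$.** Here $\max\{\rho,\kappa\}\le8A^4\bar\kappa$. Taylor's theorem gives $(x-y)^2\le2\max\{x,y\}\varphi(x,y)$. By (8), this part is at most
$$16A^4\bar\kappa\,n^2\Delta_n\le C\Gamma\omega^{1/2}m.$$

**Cells with $\rho>A\kappa$.** Put $\ell=\log A-1>1$, and let $B$ be the event $\{\rho(T_n)>A\kappa(T_n)\}$. On these cells $\varphi(\rho,\kappa)\ge\ell\rho$, so $\mathbb P(B)\le\Gamma V/(n^2\ell)$.

On these cells we also have $(\rho-\kappa)^2\le\rho^2$, and exchangeability gives $\rho\le M_{12}/n$. Let $\xi=M_{12}(T_n)$, which is distributed as $1+\mathrm{Bin}(n-1,1/(N_1N_2))$. For any $z>0$, this part is at most
$$n\,\mathbb E[\xi\mathbf 1_B]\le nz\,\mathbb P(B)+n\,\mathbb E(\xi-z)_+.$$
Choose $a=1+\frac12\log\ell$ and $z=1+\mu\exp(a)+\frac2a\log\frac1\epsilon$. Then
$$\mathbb E(\xi-z)_+\le\mathbb E\exp(a(\xi-z))\le\epsilon^2.$$
By (8), $\log(1/\epsilon)\le\mu+8\ell$, so $z\le C(1+\mu)(\sqrt\ell+\ell/a)$. Using (8) again, this part is at most
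$$C\Gamma m\bigl(\ell^{-1/2}+a^{-1}\bigr)+\epsilon m\le\frac{C\Gamma m}{\log\log(1/\omega)}.$$

**Atypical cells with $\rho\le A\kappa$.** Here $(\rho-\kappa)^2\le A^2\kappa^2$. Fix $t$ and put $\zeta=\prod_eM_e(t)$. This is a sum of indicators, each determined by at most three samples, and
$$\mathbb E\zeta\le\prod_e\mu_e+\frac nV\sum_e\mu_e+\frac nV=\frac{n^3}{V^2}(1+\epsilon).$$
Write $\kappa^2(t)\mathbf 1\{t\text{ atypical}\}=\zeta\,\Xi$, where
$$\Xi=\zeta\,\mathbf 1\{t\text{ atypical}\}\prod_i\max\{M_i(t),1\}^{-2}.$$

Condition on any values of any three samples. Each count at $t$ is then a binomial variable with $n-3$ trials, plus a constant in $[0,3]$. By (8), $A(1+\mu_e)\ge\epsilon^{-1/8}$, and also $n/N_i\ge1/\epsilon$. Chernoff bounds therefore show that $t$ is atypical with conditional probability at most $C\exp(-c\epsilon^{-1/8})$.

The conditional $L^7$ norm of $M_e(t)$ is at most $C(1+\mu_e)$. By (4), that of $\max\{M_i(t),1\}^{-2}$ is at most $C(N_i/n)^2$. Hölder's inequality with seven factors bounds the conditional mean of $\Xi$ by
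$$C\,\frac{V^2}{n^6}\exp(-c\epsilon^{-1/8})\prod_e(1+\mu_e).$$
Apply this to each indicator in $\zeta$, and sum over $t$. This part is then at most
$$CA^2n^2\bar\kappa\exp(-c\epsilon^{-1/8})\le C\epsilon m,$$
by (8) and $A^2\le100\,\epsilon^{-1/4}$. Adding the three parts proves the lemma. ∎

### A.5 Proof of Theorem 2

Fix $\delta\in(0,1/2]$, and suppose $m_n/n\le\epsilon_0/4$ and $\delta n\ge2$. Lemmas 3–5 then apply to every sample size $k$ with $|k-n|\le\delta n$, and $m_k/m_n=1+O(\delta)$ for these $k$.

Sum the first inequality of Lemma 4 over $n-\lfloor\delta n\rfloor<k\le n$, and separately over $n<k\le n+\lfloor\delta n\rfloor$. The terms $D_k$ telescope, so by Lemma 3 each sum is at most $CV/n$. Hence there are $n_-\le n<n_+$ in these ranges with
$$\Delta_k\le\frac C\delta\cdot\frac V{k^2},\qquad k=n_\pm.$$
For these two values, the Cauchy–Schwarz inequality and Lemma 5 give
$$(\nu_k-\tilde m_k)^2\le8\nu_k\,k^2\,\mathbb E|\rho-\kappa|^2\le\frac{C\nu_km_k}{\delta\log\log(1/\omega_k)},\tag{9}$$
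where $\omega_k$ is the value of $\omega$ at sample size $k$. Proposition 1 gives
$$(1+\delta)^{-2}\nu_{n_+}\le\nu_n\le(1-\delta)^{-2}\nu_{n_-}.\tag{10}$$

With $\delta=1/2$, Lemma 4, (9) and (10) yield $\nu_n\le Cm_n$. If $m_n/n>\epsilon_0/4$, the same bound follows from $\nu_n\le n$.

If $m_n\to\infty$ and $m_n/n\to0$, then $\omega_k\to0$. For fixed $\delta$, (9) and Lemma 4 give $\nu_k/m_k\to1$ at $k=n_\pm$. Applying (10) and then letting $\delta\to0$ gives $\nu_n/m_n\to1$.

For the general lower bound we use Theorem 6(a), whose proof below is independent of this one. Let $\|h\|=1$. By (11), the derivative of $\mathbb E\hat\theta(h)$ along $U+uUh$ is at least $1-\sum_{i<j}(N_iN_j)^{-1}\ge1/4$. The Cramér–Rao inequality then gives $\nu_n\ge c\min\{n,m_n\}$. ∎

### A.6 Proof of Theorem 6

Normalize $\|h\|=1$, and let constants depend on $\beta$. Put $\theta=\mathbb E_Q[h]$, $w_i=N_i/m$, $w_0=V/(nm)$, and $p=\max_iN_i/V$. The weights sum to one. Also $P_e\le Cp$ and $w_0\le\min\{1,1/(np)\}$.

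**(a)** With the second centering, write $\tilde M_e=\sum_sk_e^s$, where $k_e^s=I_e^s-I_e'^{\,s}$. Here $I_e^s(t)$ indicates that $T_s$ agrees with $t$ on $e$, and $I_e'^{\,s}(t)$ does the same for the $s$-th reference pair.

Expand (3) as a sum over sample indices. Write $\hat\theta=\Theta_1+\Theta_2$, where $\Theta_1$ collects the terms whose indices are all distinct. The first centering is obtained by taking conditional expectations given $T_1,\dots,T_n$. The bounds on $\mathbb E\Theta_1^2$ and $\mathbb E(\Theta_2-\theta)^2$ below therefore hold for it as well.

Only terms with all indices equal have nonzero mean. For $e\ne e'$,
$$\mathbb E[k_e^sk_{e'}^s]=Q-P_eP_{e'},\qquad\mathbb E\prod_ek_e^s=Q-Q\sum_eP_e+2\prod_eP_e.\tag{11}$$
The bias is thus at most $C(\sum_iw_i/N_i+w_0p)\le C(1/m+1/n)$.

A product of indicators on two different pairs is nonzero for at most one cell. Expanding the $k$'s into indicators therefore gives the following bounds on the second moment of a single term $\sum_th(t)\prod_ek_e^{s_e}(t)$.

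| Term | Second moment |
|---|---|
| all indices equal | $C$ |
| two distinct indices, in $W_i$ | $C/N_i$ |
| three distinct indices, in $W_0$ | $C/V$ |
| exactly two equal indices, in $W_0$ | $Cp$ |

The terms of $\Theta_1$ are centered in each index, so they are uncorrelated unless their index sets coincide. Hence
$$\mathbb E\Theta_1^2\le C\Bigl(\sum_i\frac{w_i^2}{N_i}+\frac{w_0^2n}V\Bigr)=\frac Cm.$$
In $\Theta_2$, the terms with all indices equal have total variance at most $C/n$. The remaining terms have the form
$$\chi(s,s')=\sum_th\,k_e^sk_{e'}^sk_{e''}^{s'},\qquad s\ne s',$$
and are centered in $s'$. Averaging over the index $s$ gives $\bar\chi(s')=\sum_th\,(Q-P_eP_{e'})\,k_{e''}^{s'}$. Here $|Q-P_eP_{e'}|\le C/V$, and each indicator in $k_{e''}^{s'}$ is supported on a line of at most $pV$ cells. By the Cauchy–Schwarz inequality, $\mathbb E\bar\chi^2\le Cp^2$. Separating $\bar\chi$ from $\chi$, we get
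$$\frac{w_0^2}{n^2}\,\mathbb E\Bigl(\sum_{s\ne s'}\chi(s,s')\Bigr)^2\le Cw_0^2(p+np^2)\le\frac Cn.$$
Altogether,
$$\mathbb E(\Theta_2-\theta)^2\le C(1/n+1/m^2),\tag{12}$$
which proves (a).

**(b)** The right side of (12) is $o(1/m)$, so it suffices to sharpen the bound on $\Theta_1$. Group its terms by index set. Centering in each index is an orthogonal projection. Replacing $I_e^s-P_e$ by $I_e^s$ within a group can thus only increase the second moment of that group.

Let $\psi_i(s,s')$ and $\psi_0(s,s',s'')$ be the resulting terms of $nW_i$ and $nW_0$. Then
$$\mathbb E\Theta_1^2\le\sum_{i,j=1}^3w_iw_j\,\mathbb E\bigl[\psi_i(1,2)\bigl(\psi_j(1,2)+\psi_j(2,1)\bigr)\bigr]+nw_0^2\sum_{\sigma\in\mathfrak S_3}\mathbb E\bigl[\psi_0(1,2,3)\,\psi_0(\sigma_1,\sigma_2,\sigma_3)\bigr].$$
The pairwise marginals are uniform, so $\mathbb E\psi_i^2=1/N_i$ and $\mathbb E\psi_0^2=1/V$. These terms contribute exactly $1/m$. There are three other kinds of terms, each a sum over two cells $t,t'$.

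*Transposed terms with $i=j$.* For $i=1$, the expectation is
$$\sum_{a,b,c,b',c'}h(a,b,c)\,h(a,b',c')\,Q(a,b,c')\,Q(a,b',c).$$
Since $h\in\mathcal I$, both factors $Q$ can be replaced by $Q-U$. The sum is then at most
$$\eta^2V^{-2}\sum_a\Bigl(\sum_{b,c}|h(a,b,c)|\Bigr)^2\le\eta^2/N_1.$$
The cases $i=2,3$ are symmetric, so these terms contribute at most $\eta^2/m$.

*Terms with $i\ne j$.* In one ordering, the indicators force $t=t'$ and have mean at most $C/(N_iN_jV)$. In the other, they force $t$ and $t'$ to agree in coordinates $i,j$, and have mean at most $C/V^2$. Either way the expectation is at most $C/(N_iN_j)$. These terms contribute $O(1/m^2)$.

*Terms with $\sigma\ne\mathrm{id}$.* The indicators force $t=t'$ and force at least two samples to equal $t$. The expectation is at most $Cp/V$. These terms contribute $O(1/(nm))$.

Hence $\mathbb E\Theta_1^2\le(1+\eta^2+o(1))/m$. ∎

### A.7 Proof of Theorem 7

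The upper bounds follow from Theorem 6. For the lower bounds, we first extend the information bound from $U$ to any $Q\ge qU$, where $0<q<1$.

Identify a signed measure on cells with its image under the map sending a cell to the tables of that one sample. Then $M$ has law $Q^{*n}$, where $*$ denotes convolution, and
$$J_n(h;Q)=n^2\,\Psi\bigl((Uh)*Q^{*(n-1)},\,Q^{*n}\bigr),\qquad\Psi(a,b)\triangleq\sum a^2/b.$$
The functional $\Psi$ is jointly convex, translation invariant, and decreasing in $b$. In particular, convolving both arguments with one probability measure cannot increase it.

We have $Q^{*n}\ge q\,U*Q^{*(n-1)}$. Write $Q=qU+(1-q)Q'$, expand $Q^{*(n-1)}$ binomially, and remove the common factors $Q'$. With $\|h\|=1$, this gives
$$J_n(h;Q)\le\frac{n^2}q\,\mathbb E\Bigl[\frac{\nu_j}{j^2}\Bigr],\qquad j\sim1+\mathrm{Bin}(n-1,q).\tag{13}$$
By Theorem 2, $\nu_j/j^2\le C(S/j^2+V/j^3)$. So (4) gives $J_n(h;Q)\le Cq^{-4}m$. Comparison with the complete samples also gives $J_n(h;Q)\le n/q$.

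Consider $Q_u=P+uUh$ for $|u|\le u_0\triangleq\eta/(\beta\|h\|_\infty)$. These distributions lie in the class defining the risk, and $\mathbb E_{Q_u}[h]=\mathbb E_P[h]+u$. The van Trees inequality (Gill and Levit, 1995), with the squared cosine prior on $[-u_0,u_0]$, states that
$$\mathcal R_n(h;P,\eta)\ge\Bigl(\sup_{|u|\le u_0}J_n(h;Q_u)+\pi^2/u_0^2\Bigr)^{-1}.\tag{14}$$

For (a), take $q=1/(2\beta)$. Both terms in parentheses in (14) are at most $C_\beta\min\{n,m\}$.

For (b), we have $\beta=1$ and $u_0^{-2}=o(m)$. Fix $\delta\in(0,1/4)$. Eventually $\eta\le\delta$, so (13) applies with $q=1-\delta$. Let $k=\lceil(1-2\delta)n\rceil$. By Proposition 1,
$$\mathbb E[\nu_j/j^2]\le\nu_k/k^2+\mathbb P\{j<k\},$$
and the last probability is exponentially small in $n$. Theorem 2 then gives $\sup_uJ_n(h;Q_u)\le(1+O(\delta)+o(1))\,m$. Substituting in (14) and letting $\delta\to0$ completes the proof. ∎
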